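# Learning Thresholds of Parities from Unknown Reversible Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Wimmer showed that a threshold of parities (TOP) of weight $W$ can be learned to error $\epsilon$ from the uniform random walk in time $n^{O(\log(W/\epsilon))}$. Their proof depends on the orthogonality of parities, on rapid mixing, and on seeing which coordinate is updated. We remove all three requirements. We learn TOP in time $n^{O(\log(W/\epsilon)/\beta)}$ from one labeled trajectory of any unknown reversible walk that flips its selected coordinate with probability at least $\beta$. This includes Glauber dynamics for Ising models of bounded width at every temperature, and the result extends to walks with hard constraints. Our main tool is a new algorithm that lists all parities correlated with the labels along a trajectory. We also show that the exponent is optimal up to a constant factor, even for walks that mix in polynomial time, unless low-weight polynomial threshold functions of degree $k$ on $m$ variables can be learned from uniform examples in time $m^{o(k)}$.

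**Keywords:** computational learning theory, random walks, reversible Markov chains, TOP learning, agnostic parity learning

## 1. Introduction

A learner that watches a labeled random walk cannot choose its examples, but it can compare the labels of nearby points. For the uniform walk on the Boolean cube, this recovers much of the power of membership queries. A passive learner, however, has no say over which walk it watches. The bits may be strongly dependent, the transition rule may be unknown, and the walk may never reach equilibrium. We study learning under these conditions. Write $x^{(i)}$ for $x$ with its $i$th bit flipped.

**Definition 1** *A* walk *is an irreducible Markov chain $X_0,X_1,\ldots$ on a set $\Omega\subseteq\{0,1\}^n$, given by functions $r_i:\Omega\to[0,1]$. A step from $x$ proceeds as follows:*

1. *Choose $i\in[n]$ uniformly.*
2. *Move to $x^{(i)}$ with probability $r_i(x)$, and otherwise stay at $x$.*

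*Here $r_i(x)=0$ if $x^{(i)}\notin\Omega$. The walk is* reversible *if its stationary distribution $\pi$ satisfies $\pi(x)r_i(x)=\pi(x^{(i)})r_i(x^{(i)})$ for all adjacent states. The* walk oracle *for $f$ starts at an arbitrary $X_0$ and returns the pairs $(X_t,f(X_t))$ in order.*

The learner is not given $\Omega$, $\pi$ or the $r_i$, and it does not see $i$ when the walk stays put. The uniform walk has $r_i\equiv1/2$. Our targets are built from the parity functions $\chi_a(x)=(-1)^{a\cdot x}$, where $a\in\{0,1\}^n$.

**Definition 2** *A function $f:\{0,1\}^n\to\{-1,1\}$ is a* TOP of weight $W$ *if $f=\operatorname{sgn}(p)$ for a nowhere-zero $p=\sum_a w_a\chi_a$ with integer coefficients and $\sum_a|w_a|\le W$.*

Allowing zeros changes little, since $p$ can be replaced by $2p+1$. TOPs of polynomial weight include all DNF formulas of polynomial size, as well as parities of every degree.

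Jackson (1997) learned TOP from membership queries under the uniform distribution, using the parity search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Bshouty et al. (2005) learned DNF from the uniform walk, and Roch (2007) learned TOP from a walk that updates its coordinates cyclically. The work closest to ours is that of Jackson and Wimmer (2014), who learned TOP from the uniform walk in time $n^{O(\log(W/\epsilon))}$. They explained why their Fourier method fails for biased product distributions, and they asked whether TOP can be learned quasi-efficiently there.

Work on dependent bits has addressed other classes. Kanade and Mossel (2015) replace the Fourier basis by the eigenfunctions of a Markov chain. Awasthi et al. (2013) learn sparse polynomials over $\{0,1\}$ from local queries under smooth distributions. Heidari and Khardon (2025) learn DNF from queries under certain tree-structured distributions. Chandrasekaran et al. (2026) extend low-degree learning to high-temperature graphical models. These results do not cover thresholds of high-degree parities. Gaitonde et al. (2025) observe only the changes of a reversible walk, as we do, but their goal is to learn the Ising model that drives it.

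The Jackson–Wimmer algorithm waits until prescribed coordinates are updated consecutively, uses these events to estimate sums of squared Fourier coefficients, and bounds its recursion depth by Parseval's identity. Between samples it lets the walk mix. None of these steps is available under Definition 1. Even the usual bound on the number of heavy parities fails: under a biased product distribution, a constant function can have correlation at least $\theta$ with $n^{\Omega(\log(1/\theta))}$ parities.

### 1.1 Our Results

Besides reversibility, we need only that no set of coordinates stays frozen for too long.

**Definition 3** *Let $0<\beta\le1$. A walk is* $\beta$-mobile *if, for every $J\subseteq[n]$ and $t\ge0$, the walk started from $\pi$ satisfies*
$$\Pr[\text{no bit in }J\text{ flips during the first }t\text{ steps}]\le(1-\beta|J|/n)^t.$$
*It is* $\beta$-bounded *if $r_i(x)\ge\beta$ for all $i$ and $x$.*

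Throughout, $\ell\ge1$ is an upper bound on $\ln(1/\min_{x\in\Omega}\pi(x))$. A $\beta$-bounded reversible walk is $\beta$-mobile, and for it we may take $\ell=n\ln(2/\beta)$. Our main result is as follows.

**Theorem 4** *There are algorithms that, given $n,W,\beta,\ell,\epsilon,\delta$ and the oracle of any $\beta$-mobile reversible walk labeled by a TOP $f$ of weight $W$, achieve the following with probability at least $1-\delta$.*

*(a) With no assumption on mixing, the learner predicts each label $f(X_t)$ before seeing it and errs on at most an $\epsilon$ fraction of the steps of its run. The length of the run and the total running time are*
$$n^{O(\log(W/\epsilon)/\beta)}\cdot\mathrm{poly}(\ell,\log(1/\delta)).$$

*(b) Given also an upper bound $t_{\rm mix}$ on the mixing time, the learner outputs a TOP of weight $O(W^2(n+\log(1/\delta)))$ whose error under $\pi$ is at most $\epsilon$. The time bound is that of (a) plus $t_{\rm mix}\cdot\mathrm{poly}(n,W,1/\epsilon,\log(1/\delta))$.*

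The main theorem of Jackson and Wimmer is the case $r_i\equiv1/2$ of part (b). We do not lower their running time for that walk. We obtain the same bound for every reversible walk of constant mobility and polynomial $\ell$. Examples include their $c$-bounded product walks, Glauber dynamics for every log-Lipschitz distribution, and the hard-core model on graphs of bounded degree at every fixed fugacity (Section 6).

In this generality, the bound is conditionally optimal. Theorem 14 shows that time $n^{o(\log(W/\epsilon))}$ would let us learn $\log m$-juntas from independent uniform examples in time $m^{o(\log m)}$. The same reduction accounts for the factor $1/\beta$.

The learner has two components.

1. *Parity detection.* We list every parity that is correlated with a given function along the observed trajectory (Theorem 10). This is the main new ingredient.
2. *Hypothesis construction.* We use a form of the Winnow algorithm of Littlestone (1988).

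From Jackson and Wimmer we take the plan of bounding a search depth by a quantity that decreases geometrically. The operators that produce the decrease, and their analysis, are different. To avoid mixing we adapt the entropy argument behind the locally stationary distributions of Liu et al. (2024).

## 2. Preliminaries

We assume $n\ge2$ and $\epsilon,\delta\le1/2$. We put $\operatorname{sgn}(0)=1$ and count operations on real numbers at unit cost. All walks from now on are reversible.

The mixing time is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from every start. After $j$ mixing times the distance is at most $2^{-j}$ (Levin and Peres, 2017). We also use the Azuma–Hoeffding inequality: a sum of $s$ martingale differences, each bounded by $B$, has magnitude at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2sB^2))$.

For real functions on $\Omega$, let $\langle u,v\rangle=\mathbf E_\pi[uv]$ and $\|u\|^2=\langle u,u\rangle$. Adjoints, operator norms and the semidefinite order $\succeq$ refer to this inner product. Define
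$$(F_iu)(x)=r_i(x)u(x^{(i)}),\qquad (D_iu)(x)=r_i(x)u(x),\qquad D_J=\sum_{i\in J}D_i,$$
where terms with $r_i(x)=0$ are zero. For $c\in\{0,1\}^n$, define the signed Laplacian and the signed transition operator
$$H_c=\sum_{i=1}^n\bigl(D_i-(-1)^{c_i}F_i\bigr),\qquad P_c=I-H_c/n.$$
Thus $P_0$ is the transition operator of the walk.

**Lemma 5** *These operators are self-adjoint, and the following hold.*

1. $\|F_iu\|^2\le\langle u,D_iu\rangle\le\|u\|^2$.
2. *For $\sigma=\pm1$,*
$$\langle u,(D_i-\sigma F_i)u\rangle=\tfrac12\sum_x\pi(x)r_i(x)\bigl(u(x)-\sigma u(x^{(i)})\bigr)^2\in[0,2\|u\|^2].$$
*In particular, $H_c\succeq0$ and $\|P_c\|\le1$.*
3. $(P_cu)(x)=\mathbf E[\chi_c(X_0\oplus X_1)u(X_1)\mid X_0=x]$ *and* $H_a(\chi_au)=\chi_aH_0u$.

**Proof** Reversibility says exactly that each $F_i$ is self-adjoint. The operator $F_i^2$ multiplies by $r_i(x)r_i(x^{(i)})\le r_i(x)$, which gives item 1. For item 2, expand the square and use reversibility; the upper bound follows from item 1. Item 3 follows from the definitions and the identity $\chi_a(x^{(i)})=(-1)^{a_i}\chi_a(x)$. ■

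We will use mobility in a spectral form.

**Lemma 6** *Let $G_J=D_J+\sum_{i\notin J}(D_i-F_i)$. The walk is $\beta$-mobile if and only if $G_J\succeq\beta|J|I$ for every $J$. In that case, $H_a+D_J\succeq\beta|J|I$ for all $a$ and $J$.*

**Proof** The matrix $Q=I-G_J/n$ is $P_0$ with the flips in $J$ deleted. It is self-adjoint with nonnegative entries, and the probability in Definition 3 equals $\langle1,Q^t1\rangle$. For every $u$,
$$|\langle u,Q^tu\rangle|\le\langle|u|,Q^t|u|\rangle\le\|u\|_\infty^2\langle1,Q^t1\rangle.$$
The first inequality at $t=1$ shows that $\|Q\|$ is the largest eigenvalue $\lambda$ of $Q$. For a corresponding unit eigenvector $u$, we get
$$\lambda^t/\|u\|_\infty^2\le\langle1,Q^t1\rangle\le\lambda^t.$$
So the condition in Definition 3 holds for all $t$ exactly when $\lambda\le1-\beta|J|/n$.

Finally, item 2 of Lemma 5 gives $\langle u,(H_a+D_J)u\rangle\ge\langle|u|,G_J|u|\rangle$, which proves the last claim. ■

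## 3. Finding Heavy Parities

Fix $g:\Omega\to[-1,1]$ before the walk is run. Given $T$ consecutive examples, define
$$\tilde g(a)=\frac1T\sum_{t=0}^{T-1}g(X_t)\chi_a(X_t).$$
In this section we find every $a$ with $|\tilde g(a)|\ge\theta$.

### 3.1 A Utility Algorithm

For $c\in\{0,1\}^n$ and $d,i\in[n]$, let
$$R_{c,d}=\Bigl(I+\frac{H_c}{16d}\Bigr)^{-1},\qquad A_{c,d,i}=\Bigl(I-\frac{(-1)^{c_i}}8F_i\Bigr)R_{c,d}.$$
Since $H_c\succeq0$, we have $\|R_{c,d}\|\le1$. A *filter of depth $j$* is a product of $j$ operators of the form $A_{c,d,i}$. The learner stores a filter as a list of triples $(c,d,i)$.

Although the operators are unknown, the next lemma lets us estimate their quadratic forms. The function $\phi$ in its statement describes the part of the state space that the trajectory has explored. It is used only in the analysis.

**Lemma 7** *Let $k\ge1$ and $0<\tau<1$. There are a length $T=n^{O(k)}\mathrm{poly}(\ell,1/\tau,\log(1/\delta))$ and a procedure* **EST***, running in time $\mathrm{poly}(T)$ on the $T$ examples, with the following property. From any start, with probability at least $1-\delta$, there is a function $\phi$ with $\|\phi\|=1$ such that:*

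*(a) $\|H_0\phi\|\le\tau$;*

*(b) $|\tilde g(a)-\langle g\phi,\chi_a\phi\rangle|\le\tau$ for every $a$;*

*(c) $|\mathbf{EST}(A,i)-\langle h,F_ih\rangle|\le\tau$ for every $i$ and every filter $A$ of depth at most $k$, where $h=A(g\phi)$.*

**Proof** We first describe **EST**. With $q=n/(n+16d)$, we have
$$R_{c,d}=(1-q)\sum_{j\ge0}q^jP_c^j.$$
Choose $L_0=O(n(k+\log(1/\tau)))$ so that $2k(9/8)^{2k}(n/(n+1))^{L_0}\le\tau/3$. Truncate each such series in $A^*F_iA$ to the terms $j<L_0$, and call the resulting operator $M$. Each truncated series has norm at most 1 and error at most $q^{L_0}$. Replacing the factors one at a time gives
$$\|M-A^*F_iA\|\le\tau/3.\tag{1}$$

The operator $M$ is a linear combination of words in the letters $F_j$ and $P_c$. Each word has length at most $L=2kL_0+1$ and contains at most $2k+1$ letters $F_j$. The magnitudes of the coefficients sum to at most $(9/8)^{2k}$.

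Give a step $x\to x'$ the weight $n\mathbf 1[x'=x^{(j)}]$ for the letter $F_j$, and the weight $\chi_c(x\oplus x')$ for the letter $P_c$. For a word $B_1\cdots B_s$, let $\omega_t$ be the product of the weights of the $s$ steps after time $t$, using $B_j$ for the $j$th step. By the Markov property,
$$\mathbf E[\omega_tu(X_{t+s})\mid X_0,\ldots,X_t]=(B_1\cdots B_su)(X_t).\tag{2}$$

Let $Y_t$ be the sum of $g(X_t)\omega_tg(X_{t+s})$ over the words of $M$, weighted by their coefficients. Then $|Y_t|\le K:=(2n)^{2k+1}$, and $Y_t$ is determined by $X_t,\ldots,X_{t+L}$. Its conditional mean given $X_0,\ldots,X_t$ is $\gamma(X_t)$, where $\gamma=g\cdot Mg$. We set
$$\mathbf{EST}(A,i)=\frac1T\sum_{0\le t<T-L}Y_t.$$

There is no need to expand $M$ into words to compute this. A letter acts on a sequence $(y_t)$ by replacing $y_t$ with $y_{t+1}$ times the weight of the step $X_t\to X_{t+1}$. Applying the factors of $M$ to $(g(X_t))$ from right to left takes $O(L)$ passes over the examples.

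Next we construct $\phi$. Put $\xi=\tau/(3KL)$ and $S=\ell/\xi^2$. Let $\rho_0$ be the density, with respect to $\pi$, of the empirical distribution of $X_0,\ldots,X_{T-1}$. Define
$$U=(I+S(I-P_0))^{-1},\qquad\rho=U\rho_0,\qquad\phi=\sqrt\rho.$$
The operator $U$ is a convex combination of all the powers of $P_0$. It is therefore a self-adjoint stochastic matrix, with positive entries by irreducibility. Hence $0<\rho\le e^\ell$ and $\|\phi\|=1$.

Fix the observed trajectory, and let $X'_0,X'_1,\ldots$ be an independent stationary walk. Using $4(\sqrt y-\sqrt z)^2\le(y-z)(\ln y-\ln z)$ and $\langle\rho,\ln\rho\rangle\ge0$, we obtain
$$\mathbf E\bigl(\phi(X'_0)-\phi(X'_1)\bigr)^2\le\tfrac12\langle(I-P_0)\rho,\ln\rho\rangle=\frac{\langle\rho_0-\rho,\ln\rho\rangle}{2S}\le\frac{\ell}{2S}\le\xi^2.$$
Jensen's inequality now gives $\|H_0\phi\|\le n\xi\le\tau$, proving (a). Applying (2) to both $g$ and $g\phi$, and then the Cauchy–Schwarz and triangle inequalities, gives
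$$|\langle\rho,\gamma\rangle-\langle g\phi,M(g\phi)\rangle|\le K\max_{s\le L}\mathbf E\bigl[\phi(X'_0)\,|\phi(X'_0)-\phi(X'_s)|\bigr]\le KL\xi=\tau/3.\tag{3}$$

It remains to compare **EST** with $\langle\rho,\gamma\rangle$. Fix $A$ and $i$. The function $\gamma'=U\gamma$ is bounded by $K$ and does not depend on the trajectory. We have
$$\langle\rho_0-\rho,\gamma\rangle=S\langle\rho_0,(I-P_0)\gamma'\rangle=\frac ST\sum_{t<T}\bigl(\gamma'(X_t)-(P_0\gamma')(X_t)\bigr).\tag{4}$$
Apart from two boundary terms, this is a sum of the martingale differences $\gamma'(X_{t+1})-(P_0\gamma')(X_t)$, each bounded by $2K$. Also, $\sum_{t<T-L}(Y_t-\gamma(X_t))$ splits according to $t\bmod L$ into $L$ martingales with differences bounded by $2K$. By Azuma–Hoeffding, with probability at least $1-\delta'$,
$$|\mathbf{EST}(A,i)-\langle\rho,\gamma\rangle|=O\Bigl(K(S+L)\sqrt{\log(4L/\delta')/T}\Bigr).\tag{5}$$
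Equation (4) with $\gamma=g\chi_a$ gives the same bound for the difference in (b).

There are $2^{O(nk)}$ choices of $A$, $i$ and $a$. Take $\delta'$ to be $\delta$ divided by the number of events, and take $T$ large enough that the bound in (5) is at most $\tau/3$. A union bound proves (b). Since $\|g\phi\|\le1$, equations (1), (3) and (5) prove (c). ■

### 3.2 Intuitive Description

For this informal discussion, suppose that $\phi=1$ and that all estimates are exact. We maintain a filtered version $h$ of $g$ that is correlated with an unknown parity $\chi_a$. If $h$ were equal to $\chi_a$, the sign of $\langle h,F_ih\rangle$ would reveal $a_i$. So we use these signs to form a guess $c$.

Suppose the guess is wrong on a set $J$ of $d$ coordinates. Across edges in these directions, $h$ tends to change sign when $\chi_a$ does not, or the reverse. Smoothing $h$ with the operator $H_a$ would then reduce its norm. It would also preserve the correlation with $\chi_a$, because $H_a\chi_a=0$.

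We cannot use $H_a$ without knowing all of $J$. However, $H_a-H_c$ is a sum of $d$ terms, and we can replace that sum by $d$ times a single random term. This leads to the operator $A_{c,d,i}$ with $i$ uniform in $J$. The correlation is preserved in expectation, and the variance introduced by sampling costs only half of the decrease in squared norm.

Thus we need to guess only the number of wrong coordinates and the name of one of them. Each round shrinks the expected squared norm by a factor $1-\Omega(\beta)$. The norm cannot fall below the correlation, so some branch must guess $a$ within $O(\log(1/\theta)/\beta)$ rounds.

### 3.3 The HEAVY Algorithm

Algorithms 1 and 2 give the procedure and its recursive helper. All calls to **EST** use the same examples.

```
Input: 0 < θ ≤ 1/2; β, ℓ, δ; a walk oracle for g
Output: a list containing every a of empirical correlation
        at least θ in magnitude
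1: k ← ⌈(160/β) ln(16/θ²)⌉;  τ ← θ²/k
2: draw T consecutive examples, with T as in Lemma 7
3: start with an empty list and call SEARCH(I, 0)
4: return the list
```

**Algorithm 1: HEAVY**

```
Input: a filter A and its depth j
Output: vectors are added to the list
1: for all i in [n] do
2:    c_i ← 0 if EST(A, i) ≥ 0, and c_i ← 1 otherwise
3: end for
4: add c to the list
5: if j < k then
6:    for all (d, i) in [n] × [n] do
7:       SEARCH(A_{c,d,i} A, j + 1)
8:    end for
9: end if
```

**Algorithm 2: SEARCH**

The analysis rests on two lemmas. In both, $a\ne c$, $J=\{i:a_i\ne c_i\}$ and $d=|J|$. We abbreviate $R=R_{c,d}$ and $A_i=A_{c,d,i}$, and $\mathbf E_i$ denotes the average over $i\in J$. By definition,
$$\mathbf E_i\Bigl[\frac{(-1)^{c_i}}8F_i\Bigr]=\frac{H_a-H_c}{16d}.\tag{6}$$

**Lemma 8** *For all functions $h$ and $\phi$,*
$$|\mathbf E_i\langle A_ih,\chi_a\phi\rangle-\langle h,\chi_a\phi\rangle|\le\|h\|\,\|H_0\phi\|/16.$$

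**Proof** By (6),
$$\mathbf E_iA_i=\Bigl(I+\frac{H_c}{16d}-\frac{H_a}{16d}\Bigr)R=I-\frac{H_aR}{16d}.$$
By Lemma 5, $\langle H_aRh,\chi_a\phi\rangle=\langle Rh,\chi_aH_0\phi\rangle$. The claim follows from $\|R\|\le1$. ■

**Lemma 9** *Suppose that the walk is $\beta$-mobile and that $(-1)^{c_i}\langle h,F_ih\rangle\ge-\tau$ for all $i\in J$. Then*
$$\mathbf E_i\|A_ih\|^2\le(1-\beta/160)\|h\|^2+\tau/16.$$

**Proof** Let $v=Rh$, and define the nonnegative quantities
$$\alpha=\frac{\langle v,H_av\rangle}{8d},\qquad\zeta=\|h-v\|^2,\qquad\Delta=\alpha+\zeta.$$
We use two seminorms, given by
$$[u]^2=\mathbf E_i\langle u,D_iu\rangle,\qquad[u]_a^2=\mathbf E_i\langle u,(D_i-(-1)^{a_i}F_i)u\rangle.$$
Lemma 5 gives $[u]\le\|u\|$, $[u]_a\le\sqrt2\|u\|$ and $[v]_a^2\le8\alpha$.

Since $h=v+H_cv/(16d)$,
$$\|h\|^2=\|v\|^2+\frac{\langle v,H_cv\rangle}{8d}+\zeta.$$
On the other hand, (6) gives
$$\mathbf E_i\|A_ih\|^2=\|v\|^2-\frac{\langle v,(H_a-H_c)v\rangle}{8d}+\frac1{64}\mathbf E_i\|F_iv\|^2.$$
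Subtracting, and using item 1 of Lemma 5, we get
$$\|h\|^2-\mathbf E_i\|A_ih\|^2\ge\Delta-[v]^2/64.\tag{7}$$

We now bound $[v]$. For $i\in J$ we have $-(-1)^{a_i}=(-1)^{c_i}$, so the hypothesis implies $[h]^2\le[h]_a^2+\tau$. Therefore
$$\begin{aligned}
[v]&\le[h]+\sqrt\zeta\\
&\le[h]_a+\sqrt\tau+\sqrt\zeta\\
&\le\sqrt{8\alpha}+(1+\sqrt2)\sqrt\zeta+\sqrt\tau\\
&\le4\sqrt\Delta+\sqrt\tau.
\end{aligned}$$
Thus $[v]^2\le32\Delta+2\tau$, and the right side of (7) is at least $\Delta/2-\tau/32$.

It remains to bound $\Delta$ from below. Lemma 6 gives $\beta\|v\|^2\le8\alpha+[v]^2$. Hence
$$\beta\|h\|^2\le2\beta\|v\|^2+2\zeta\le16\alpha+64\Delta+4\tau+2\zeta\le80\Delta+4\tau.$$
The decrease in (7) is therefore at least $\beta\|h\|^2/160-\tau/40-\tau/32$, which proves the lemma. ■

**Theorem 10** *For every $\beta$-mobile reversible walk, every start, and every fixed $g:\Omega\to[-1,1]$, with probability at least $1-\delta$ the list returned by* **HEAVY** *contains all $a$ with $|\tilde g(a)|\ge\theta$. The list has size $n^{O(\log(1/\theta)/\beta)}$, and the running time is $n^{O(\log(1/\theta)/\beta)}\mathrm{poly}(\ell,\log(1/\delta))$.*

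**Proof** There are at most $2n^{2k}$ calls to **SEARCH**, which gives the size and time bounds.

Fix a trajectory and a function $\phi$ for which the conclusions of Lemma 7 hold. They hold for all filters simultaneously, so they apply to the filters that the algorithm chooses adaptively. At a call with filter $A$, the function $h=A(g\phi)$ and the computed vector $c$ thus satisfy $(-1)^{c_i}\langle h,F_ih\rangle\ge-\tau$ for every $i$.

Suppose that $|\tilde g(a)|\ge\theta$ but $a$ is never listed. Descend the recursion tree at random as follows. At a node with vector $c\ne a$, let $J$ be the set on which they differ, and move to the child $(|J|,i)$ for a uniform $i\in J$. Let $h_j$ be the function at depth $j$, so that $h_0=g\phi$. By Lemma 9,
$$\mathbf E\|h_j\|^2\le e^{-\beta j/160}+j\tau/16.$$
This is at most 2 for all $j\le k$, and at most $\theta^2/8$ for $j=k$. Since $\|\chi_a\phi\|=1$,
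$$|\mathbf E\langle h_k,\chi_a\phi\rangle|\le\theta/\sqrt8.$$
But Lemma 8 and parts (a) and (b) of Lemma 7 give
$$|\mathbf E\langle h_k,\chi_a\phi\rangle|\ge\theta-\tau-k\tau\sqrt2/16\ge\theta-\theta^2\ge\theta/2.$$
This is a contradiction. ■

## 4. TOP Learning

We run Winnow with all $2^n$ parities as features, making one update per block of examples. Theorem 10 finds the few features whose updates matter. The potential argument below is the standard one for multiplicative weights.

**Proof of Theorem 4** Put $\theta=\epsilon/(8W)$ and $N=\lceil(n+1)/\theta^2\rceil$. Divide the walk into $N$ epochs, each of the length used by **HEAVY** with threshold $\theta$ and failure probability $\delta/N$.

The learner keeps numbers $z_a$, initially zero, and stores only the nonzero ones. At the beginning of an epoch it sets
$$\Phi=\sum_a\cosh(\theta z_a),\qquad q_a=\frac{\sinh(\theta z_a)}\Phi,\qquad q=\sum_aq_a\chi_a.$$
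Each unstored index contributes 1 to $\Phi$ and nothing to $q$. Note that $\sum_a|q_a|\le1$.

Throughout the epoch the learner predicts $\operatorname{sgn}(q(X_t))$. It then runs **HEAVY** on the epoch's examples, relabeled by
$$g(x)=f(x)\,\mathbf 1[f(x)q(x)\le1/(2W)].$$
Let $u_a=\tilde g(a)$ if $a$ is listed, and $u_a=0$ otherwise. The update is $z_a\leftarrow z_a+u_a$. The running time is as claimed.

The function $g$ is fixed when its epoch begins. So, by Theorem 10, with probability at least $1-\delta$ we have $|u_a-\tilde g(a)|\le\theta$ for all $a$ in all epochs. Assume this event. Let $\mu_j$ be the fraction of examples in epoch $j$ on which $g\ne0$, and let $\Sigma=\sum_j\mu_j$. Every mistake has $g\ne0$, so for (a) it suffices to show that $\Sigma/N\le\epsilon$.

In epoch $j$, the sum $\sum_aq_a\tilde g(a)$ is the empirical mean of $qg$, and so is at most $\mu_j/(2W)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the update multiplies $\Phi$ by at most
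$$1+\theta^2+\theta\sum_aq_au_a\le\exp\Bigl(2\theta^2+\frac{\theta\mu_j}{2W}\Bigr).$$
Initially $\Phi=2^n$. At the end, therefore,
$$\theta\max_a|z_a|\le\ln(2\Phi)\le n+1+2N\theta^2+\frac{\theta\Sigma}{2W}.\tag{8}$$

Let $p=\sum_aw_a\chi_a$ represent $f$. Since $fp\ge1$ everywhere, $\sum_aw_a\tilde g(a)\ge\mu_j$ in epoch $j$. Summing over the epochs gives
$$W\max_a|z_a|\ge\sum_aw_az_a\ge\Sigma-NW\theta.\tag{9}$$
Combining (8) and (9),
$$\frac\Sigma N\le2W\Bigl(3\theta+\frac{n+1}{N\theta}\Bigr)\le8W\theta=\epsilon.$$
This proves (a). The argument also applies to any larger $N$.

For (b), increase $N$ if necessary so that $N\ge2\epsilon^{-2}\ln(2/\delta)$. Before each epoch, discard $t_{\rm mix}\lceil\log_2(N/\delta)\rceil$ steps. At a cost of $\delta$ in probability, we may treat each epoch as starting from $\pi$ independently of the earlier epochs. If $q^j$ is the polynomial used in epoch $j$, the conditional mean of $\mu_j$ is then
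$$e_j=\Pr_\pi[fq^j\le1/(2W)].$$
By Azuma–Hoeffding, the average of the $e_j$ is at most $2\epsilon$, except with a further probability $\delta$. Estimate every $e_j$ to within $\epsilon$ from fresh, well-separated examples. The polynomial $q$ with the smallest estimate satisfies $\Pr_\pi[fq\le1/(2W)]\le4\epsilon$.

Finally, we sparsify by sampling, as in Bruck and Smolensky (1992). Draw $\lceil8W^2(n+\ln(2/\delta))\rceil$ independent terms, each equal to $\operatorname{sgn}(q_a)\chi_a$ with probability $|q_a|$ and to zero with the remaining probability. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ their average is within $1/(2W)$ of $q$ on the whole cube. The sign of their sum is a TOP of the stated weight, and it agrees with $f$ wherever $fq>1/(2W)$. Rescaling $\epsilon$ and $\delta$ by constants completes the proof. ■

Mixing is used in (b) only to obtain fresh starts from $\pi$. Part (b) therefore also holds for slowly mixing walks if the learner receives independent stationary trajectories.

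## 5. Agnostic Parity Learning

The agnostic parity theorem of Jackson and Wimmer extends in the same way.

**Theorem 11** *Let $f:\Omega\to\{-1,1\}$ be arbitrary. From a $\beta$-mobile reversible walk, one can find, with probability at least $1-\delta$, a signed parity whose error under $\pi$ is within $\epsilon$ of the best signed parity. The running time is*
$$n^{O(\log(1/\epsilon)/\beta)}\mathrm{poly}(\ell,\log(1/\delta))+t_{\rm mix}\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta)).$$

**Proof** Put $\theta=\epsilon/2$, and let $a$ maximize $|\mathbf E_\pi[f\chi_a]|$. From a stationary start, $\tilde f(a)$ lies in $[-1,1]$ and has mean $\mathbf E_\pi[f\chi_a]$. If this mean has magnitude at least $2\theta$, then $|\tilde f(a)|\ge\theta$ with probability at least $\theta$.

Run **HEAVY** $O(\theta^{-1}\log(1/\delta))$ times, letting the walk mix before each run. With the failure probabilities set suitably, such an $a$ is listed at least once with probability at least $1-\delta/2$. If instead the mean has magnitude less than $2\theta$, then every parity, with the better of its two signs, is within $\theta$ of optimal.

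In either case some listed parity, suitably signed, is within $\epsilon/2$ of optimal. Estimate the errors of all listed parities and their negations to within $\epsilon/4$, using $O(\epsilon^{-2}(n+\log(1/\delta)))$ well-separated examples, and return the best. ■

## 6. Examples of Mobile Walks

A $\beta$-bounded walk flips a bit of $J$ with probability at least $\beta|J|/n$ at every step, so it is $\beta$-mobile. Reversibility gives $\pi(x^{(i)})\ge\beta\pi(x)$, and hence $\min_x\pi(x)\ge(\beta/2)^n$.

The *Glauber walk* for $\pi$ has $r_i(x)=\pi(x^{(i)})/(\pi(x)+\pi(x^{(i)}))$. The *Metropolis walk* has $r_i(x)=\min\{1,\pi(x^{(i)})/\pi(x)\}$. Both are reversible, and the following is immediate.

**Fact 12** *If $\pi(x)\le B\pi(x^{(i)})$ for all $x\in\{0,1\}^n$ and all $i$, then both walks are $1/(1+B)$-bounded.*

This covers the $c$-bounded product walks of Jackson and Wimmer, with $\beta=c/2$. It also covers any Ising model
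$$\pi(s)\propto\exp\Bigl(\sum_{i<j}J_{ij}s_is_j+\sum_ib_is_i\Bigr),\qquad s\in\{-1,1\}^n,$$
of width $\lambda=\max_i(|b_i|+\sum_j|J_{ij}|)$, with $B=e^{2\lambda}$. The constant $\lambda$ is arbitrary, so the walk may take exponential time to mix. Fact 12 itself needs no graphical structure at all.

Mobility also allows hard constraints. The *hard-core model* with fugacity $\lambda>0$ gives each independent set $x$ of a graph probability proportional to $\lambda^{|x|}$.

**Lemma 13** *For all $\lambda>0$ and $\Gamma\ge1$, there is $\beta>0$ such that the hard-core Glauber walk on every graph of maximum degree at most $\Gamma$ is $\beta$-mobile. One may take $\ell=O_\lambda(n)$.*

**Proof** Let $E_i=D_i+\sum_{j\sim i}(D_j-F_j)$. Partition the states according to the bits other than the neighbors of $i$. The operator $E_i$ acts separately on each part.

Suppose its quadratic form vanishes at a function $u$ on one part. Every state in that part can be reduced, by deleting neighbors of $i$, to the state in which all those neighbors are absent. So $u$ is constant on the part. At that state $r_i>0$, so the constant is zero. Thus $E_i$ is positive definite on each part.

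For fixed $\lambda$ and $\Gamma$, only finitely many matrices arise in this way. Hence $E_i\succeq\kappa I$ for some $\kappa=\kappa(\lambda,\Gamma)>0$. Summing over $i\in J$ gives $\Gamma H_0+D_J\succeq\kappa|J|I$. Since $D_i-F_i\preceq2D_i$, we also have $H_0+D_J\preceq3G_J$. Lemma 6 now applies with $\beta=\kappa/(3\Gamma)$. The bound on $\ell$ follows from the definition of $\pi$. ■

## 7. A Negative Result

In this section bits take values in $\{-1,1\}$, so that parities are monomials. Let $\mathcal C_{m,k}$ be the class of TOPs on $m$ variables that have weight $m^2$ and use only parities of degree at most $k$.

For $k\ge\log_2m$, this class contains every junta on $j\le\log_2m$ variables: multiplying its Fourier expansion by $2^j$ gives integer coefficients of total magnitude at most $2^{3j/2}$. For $k\le m$, it also contains the parity-times-majority functions on $k$ variables, of the kind proposed as hard by Blum et al. (1993). The algorithms known for learning such functions from uniform examples have exponent linear in the number of relevant variables (Mossel et al., 2004; Valiant, 2015).

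We say that an algorithm *predicts* a class if, given independent uniform examples of any member $f_0$ and a fresh uniform point $z$, it outputs $f_0(z)$ with probability at least $9/10$.

**Theorem 14** *There is an absolute constant $C$ such that the following holds for every fixed $\beta\in(0,1/5]$. Suppose that TOPs of weight $n^C$ can be learned to error $n^{-C}$ under $\pi$, with probability $0.99$, from every stationary $\beta$-bounded Glauber walk of mixing time at most $n^C$. Let the nondecreasing function $\mathcal T(n)$ bound the time to learn and to evaluate the hypothesis. Then, for large $m$ and $k=\lfloor\beta^{-1}\log_2m\rfloor$, the class $\mathcal C_{m,k}$ can be predicted in time $\mathrm{poly}(m)\,\mathcal T(m^C)$.*

Since $C$ does not depend on $\beta$, an $m^{\Omega(k)}$ lower bound for $\mathcal C_{m,k}$ would force time $n^{\Omega(\log n/\beta)}$. This matches Theorem 4 when $W$ and $1/\epsilon$ are polynomial in $n$.

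The construction hides an example in many noisy copies. Repetition is a familiar way to make local information useless; see Bary-Weisberg et al. (2020). We add control bits that move the walk between unrelated examples and mask the label while it is in transit.

**Proof** Put $N=18m^{13}$ and $L=2m^{15}$. A state $(y,w)$ consists of $m$ control blocks of $L^2$ bits each, and data rows $w^1,\ldots,w^N\in\{-1,1\}^m$. Thus $n=mL^2+mN$. We may assume $\mathcal T(n)\le2^{m/2}$, since otherwise linear programming over the $m^{O(k)}$ monomials is fast enough.

*The control bits.* The blocks are independent. A block whose bits sum to $s$ has probability proportional to
$$L^{-2}+2^{-||s|-L|/2}.$$
One flip changes this weight by a factor of at most 2. Let $S_j$ be the sum of block $j$, which is even, and put
$$Q(y)=\sum_j(S_j^2-L^2)^2.$$

For a uniform block, each sum has probability $O(1/L)$, and the sum $L$ has probability $\Omega(1/L)$. Under our distribution, therefore,
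$$\Pr\bigl[\,\bigl||S_j|-L\bigr|>m\,\bigr]=O(1/L+2^{-m/2}).$$
So $Q\le9m^3L^2$ with probability at least $1/2$. It follows that some integer $Q_0\le9m^3L^2$ satisfies
$$\Pr[Q=Q_0]\ge1/(20m^3L^2).\tag{10}$$
We can find $Q_0$ in polynomial time by dynamic programming. If $Q=Q_0$, then every $|S_j|$ is at least $L/2$, since otherwise $Q>9L^4/16$.

*The data bits.* Let $Z:\{-1,1\}^m\to\{-1,1\}^m$ be any table, and let $\sigma(y)=(\operatorname{sgn}S_j)_{j\le m}$. Given $y$, all data bits are independent, and every row has mean vector
$$(1-2\beta)\,\min\Bigl\{1,\frac2L\min_j|S_j|\Bigr\}\,Z(\sigma(y)).$$
This defines $\pi$. Each value of a data bit has conditional probability at least $\beta$.

A control flip can change $\sigma$ only if the mean vector is zero before or after the flip. So every control flip changes each mean by at most $4/L$. It therefore changes $\pi(w\mid y)$ by a factor of at most $(1+2/(\beta L))^{mN}\le2$, and it changes $\pi(y,w)$ by a factor of at most 4. The Glauber walk is thus $\beta$-bounded.

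*Mixing.* For a function $h$ of random bits $x$, write $\mathcal D(h)=\sum_i\mathbf E(h(x)-h(x^{(i)}))^2$. When the bits are independent, $\operatorname{Var}(h)\le\mathcal D(h)$ by the Efron–Stein inequality. Within one control block, all probabilities are within a factor $2L^2$ of each other. Comparison with the uniform distribution, followed by tensorization over the blocks, gives $\operatorname{Var}(\bar h)\le2L^2\mathcal D(\bar h)$ for every function $\bar h$ of $y$.

Now take any $h(y,w)$. Set $\bar h(y)=\mathbf E[h\mid y]$ and $V=\mathbf E\operatorname{Var}(h\mid y)$, so that $V\le\mathcal D(h)$. For adjacent $y$ and $y'$, the bound $\pi(w\mid y)\le2\pi(w\mid y')$ gives
$$(\bar h(y)-\bar h(y'))^2\le2\,\mathbf E_{w\mid y}\bigl(h(y,w)-h(y',w)\bigr)^2+4\operatorname{Var}(h\mid y').$$
Averaging and using $\pi(y)\le2\pi(y')$, we get $\mathcal D(\bar h)\le2\mathcal D(h)+8nV$. Hence
$$\operatorname{Var}(h)=V+\operatorname{Var}(\bar h)=O(n^2)\,\mathcal D(h).$$
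Since $\langle h,(I-P_0)h\rangle\ge\beta\mathcal D(h)/(2n)$, the spectral gap is $\Omega(\beta/n^3)$. A Glauber walk has nonnegative eigenvalues, so its mixing time is $O(\mathrm{gap}^{-1}\ln(4/\min_x\pi(x)))$ (Levin and Peres, 2017). This is at most $n^5$ for large $m$.

*The target.* Let $f_0=\operatorname{sgn}(\sum_ap_a\chi_a)\in\mathcal C_{m,k}$. Round each number $2m^2p_a(1-2\beta)^{-|a|}$ to the nearest integer, and let $p'$ be the polynomial with these coefficients. For $\beta\le1/5$ we have $(1-2\beta)^{-k}\le m^4$, so $p'$ has weight at most $3m^8$. Define
$$f(y,w)=\operatorname{sgn}\Bigl(\sum_{r=1}^Np'(w^r)+(3m^8N+1)(Q(y)-Q_0)\Bigr).$$
This is a TOP whose weight is bounded by a fixed polynomial in $n$.

If $Q(y)\ne Q_0$, the label is $\operatorname{sgn}(Q(y)-Q_0)$. If $Q(y)=Q_0$, the rows have mean $(1-2\beta)z$, where $z=Z(\sigma(y))$. Since at most $m^2$ coefficients were rounded,
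$$f_0(z)\,\mathbf E[p'(w^r)\mid y]\ge2m^2-m^2/2\ge m^2.$$
By Hoeffding's inequality, $f(y,w)=f_0(z)$ except with conditional probability $\exp(-Nm^4/(18m^{16}))=e^{-m}$.

*The reduction.* Let $Z$ be a uniformly random table. When an entry is first needed, fill it with a fresh uniform example and record that example's label. We can then simulate the stationary Glauber walk in polynomial time per step. Label a state by $\operatorname{sgn}(Q-Q_0)$ if $Q\ne Q_0$, and by the recorded label $f_0(Z(\sigma(y)))$ otherwise. All simulated labels agree with $f$ except with probability $\mathcal T(n)e^{-m}=o(1)$. Let $h$ be the learner's hypothesis.

To predict $f_0(z)$, sample $y$ conditioned on $Q(y)=Q_0$, which is efficient by (10). By symmetry $\sigma(y)$ is uniform, so its table entry is still unfilled except with probability $O(\mathcal T(n)2^{-m})=o(1)$. Fill that entry with $z$, sample $w$ given $y$, and output $h(y,w)$.

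Up to total variation distance $o(1)$, this experiment tests the learner on an independent point from $\pi$ conditioned on $Q=Q_0$. By (10), the probability of a wrong prediction is at most
$$0.01+20m^3L^2n^{-C}+o(1),$$
which is less than $1/10$ for a suitable absolute constant $C$. ■

## 8. Further Work

Our bound deteriorates when some coordinates flip very rarely, as they do in an Ising model with very large external fields. Can the exponent be made to depend only on the strength of the interactions? We use reversibility both to make the operators self-adjoint and to estimate their quadratic forms, and we have not determined what is possible without it. Finally, Theorem 14 concerns computation rather than data. Can the time bound of Theorem 4(b) be attained, for all bounded reversible walks of polynomial mixing time, from a trajectory of polynomial length?
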